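# THE PRICE OF A REDUNDANT CONSTRAINT IN THE INERTIAL PROJECTION AND CONTRACTION METHOD FOR BILEVEL SPLIT VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much a split constraint that does not change the problem can slow down the inertial projection and contraction method of Ugwunnadi et al. We use the weights $1/(n+1)$ and a range of inertial and relaxation parameters containing those of their experiments. Suppose that the method without the split step has error $O(n^{-\gamma})$, where $0<\gamma\le1$. If the lower-level operator is monotone and Lipschitz continuous, and the upper-level step is not too small, then the method with the split step has error $O(n^{-\gamma/(4-2\gamma)})$. No error bound is assumed. This rate is attained in $\mathbb R^3$ with one redundant linear equation. For affine monotone equations the exponent is $\gamma/2$, which we show to be sharp for $\gamma<1$. For pseudomonotone operators no rate survives: in $\mathbb R^2$, one redundant linear equation can turn the rate $O(1/n)$ into arbitrarily slow convergence.

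**Keywords.** Bilevel split variational inequality problem; Lower bound; Projection and contraction method; Pseudomonotone operator; Redundant constraint.

## 1. INTRODUCTION

Consider real Hilbert spaces $H_1,H_2$, a nonempty closed convex set $C\subset H_1$, a bounded linear operator $B:H_1\to H_2$, and mappings $A,F:H_1\to H_1$ and $S:H_2\to H_2$. Write $VI(C,A)$ for the set of $z\in C$ with $\langle Az,x-z\rangle\ge0$ for all $x\in C$. Building on the split variational inequality of Censor et al. [2], Ugwunnadi et al. [1] studied the problem

$$\text{find } x^*\in\Gamma \text{ with } \langle Fx^*,z-x^*\rangle\ge0\quad\forall z\in\Gamma,\qquad \Gamma:=\{z\in VI(C,A):Bz\in Fix(S)\}.\tag{1.1}$$

Their method, recalled below as Algorithm 3.1, combines inertia, the projection and contraction step of He [3], a small step along $-F$, and the split step

$$u_n=v_n-\lambda_nB^*(I-S)Bv_n.\tag{1.2}$$

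Their theorem gives strong convergence for a class of pseudomonotone operators $A$, without a rate. They also report that the method is numerically faster than those of Thong et al. [4] and Tan et al. [5], which have no split step. In [1, Example 4.1] all these methods solve the same problem, because $VI(C,A)=\{0\}$ and the split constraint reads $Bx=0$. In other words, the constraint is *redundant*: $\Gamma=VI(C,A)$.

The step (1.2) never increases the distance to a point of $\Gamma$. One might therefore hope to strengthen [1] by proving that a redundant split step preserves whatever rate the method has without it. We show that this is false and find what remains true. If the error without the split step is $O(n^{-\gamma})$, the rates that can be guaranteed with it are as follows. The parameters are those of Assumption 3.1, and the upper bounds require $\sigma\beta$ to exceed the stated exponent, where $\sigma$ is the upper-level step and $\beta$ is the modulus of strong monotonicity of $F$.

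| Lipschitz operator $A$ | Guaranteed rate | Example showing sharpness |
|---|---|---|
| affine and monotone, $C=H_1$ | $n^{-\gamma/2}$ | $\ell_2$, linear equations, $0<\gamma<1$ |
| monotone | $n^{-\gamma/(4-2\gamma)}$ | $\mathbb R^3$, one linear equation, $0<\gamma\le1$ |
| pseudomonotone | none | $\mathbb R^2$, one linear equation, $\gamma=1$ |

In each example, both the fast and the slow behavior occur from every pair of starting points. The lower bounds concern the largest error among the iterates $k\le n\le 3k$, and they hold for all large $k$.

Earlier rate results address different questions. Zhang et al. [6] showed that, without further assumptions, zero-respecting first-order methods cannot approximate the optimal value of simple bilevel problems uniformly. Samadi and Yousefian [7] obtained rates for monotone bilevel variational inequalities in terms of gap functions and under weak sharpness. The closest work is that of Barros et al. [8], who bounded the norm error of Halpern iterations under a Hölder error bound. The exponent $\gamma/(4-2\gamma)$ already appears there as an upper bound, with $\gamma$ the Hölder exponent. Here the error bound is replaced by the rate of a single trajectory. To our knowledge, neither this transfer of rates nor the examples that limit it have been given before.

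Three ideas in the proofs are borrowed. Deducing a source condition from a rate is the principle behind converse results in regularization theory, such as Plato's [9]. The shifted sequence in Lemma 3.1 adapts a device used for the heavy ball method [10]. Finally, the affine example and part of the monotone example rest on the classical effect of overdamping.

## 2. PRELIMINARIES

We write $t_+=\max\{t,0\}$, and $N_C$ denotes the normal cone of $C$. A mapping $A$ is called

(a) $\beta$-strongly monotone if $\langle Ax-Ay,x-y\rangle\ge\beta\|x-y\|^2$ for all $x,y$, and monotone if this holds with $\beta=0$;

(b) $\Lambda$-inverse strongly monotone if $\langle Ax-Ay,x-y\rangle\ge\Lambda\|Ax-Ay\|^2$ for all $x,y$;

(c) pseudomonotone if $\langle Ax,y-x\rangle\ge0$ implies $\langle Ay,y-x\rangle\ge0$.

A mapping $S$ is $\kappa$-generalized demimetric if $Fix(S)\neq\emptyset$ and $\|x-Sx\|^2\le\kappa\langle x-z,x-Sx\rangle$ for all $x$ and all $z\in Fix(S)$. For instance, $S=0$ has this property with $\kappa=1$.

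**Lemma 2.1.** (cf. [11]) *Let $c,r,M>0$ and $0\le a\le1$, with $c>r$ if $a=1$. If $\phi_n\ge0$ and $\phi_{n+1}\le(1-cn^{-a})\phi_n+Mn^{-a-r}$ for large $n$, then $\phi_n=O(n^{-r})$.*

Indeed, we may assume $c\le1$ when $a=0$, and a large multiple of $n^{-r}$ satisfies the reverse inequality for large $n$.

**Lemma 2.2.** ([12], [13, Chapter 23]) *Let $G$ be continuous and monotone on a nonempty closed convex set $P\subset\mathbb R^d$. Then $T=G+N_P$ is maximal monotone. For $\Lambda>0$, the resolvent $J=(I+\Lambda T)^{-1}$ is nonexpansive on $\mathbb R^d$. The mapping $A=(I-J)/\Lambda$ is $\Lambda$-inverse strongly monotone and $1/\Lambda$-Lipschitz continuous, has the same zeros as $T$, and satisfies $Ax\in T(Jx)$.*

## 3. MAIN RESULTS

**Assumption 3.1.**

(C1) $A$ is pseudomonotone and $K$-Lipschitz continuous, and $VI(C,A)\ne\emptyset$. The mapping $F$ is $\beta$-strongly monotone and $L$-Lipschitz continuous, with $\beta>0$. We denote by $x^*$ the solution of the variational inequality for $F$ over the closed convex set $VI(C,A)$.

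(C2) $B\ne0$, $S$ is $\kappa$-generalized demimetric with $\kappa>0$, and $Bx^*\in Fix(S)$.

(C3) $\alpha\in(0,2)$, $\mu\in(0,1)$, $\tau_1>0$, $\sigma>0$, and $0<\lambda_-\le\lambda_n\le\lambda_+<2/(\kappa\|B\|^2)$. Moreover, $b_n=1/(n+1)$, $0\le\theta_n\le1/3$, and $1/3\le a_n\le2/3$ for all $n\ge n_0$.

The inclusion in (C2) holds for every redundant constraint, and it makes $x^*$ the solution of (1.1). Condition (C3) includes the choices $a_n=\frac12-b_n$ and $\theta_n\le0.3$ of [1, Section 4]. The numbers $\theta_n$ may be chosen adaptively, for example by the rule in [1].

**Algorithm 3.1.** ([1]) Take $x_0,x_1\in H_1$. For $n\ge1$, perform the following steps.

**Step 1.** Set $y_n=x_n+\theta_n(x_n-x_{n-1})$.

**Step 2.** Set $w_n=P_C(y_n-\tau_nAy_n)$ and $\tau_{n+1}=\min\{\tau_n,\ \mu\|y_n-w_n\|/\|Ay_n-Aw_n\|\}$, with $\tau_{n+1}=\tau_n$ if $Ay_n=Aw_n$.

**Step 3.** Set $d_n=y_n-w_n-\tau_n(Ay_n-Aw_n)$ and $v_n=y_n-\alpha\eta_nd_n$, where $\eta_n=\langle y_n-w_n,d_n\rangle/\|d_n\|^2$. If $d_n=0$, the value of $\eta_n$ is immaterial and we take $\eta_n=1$.

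**Step 4.** Set $u_n=v_n-\lambda_nB^*(I-S)Bv_n$ and $x_{n+1}=a_nx_n+(1-a_n)u_n-\sigma b_nFu_n$.

We call the resulting sequence a *split run*. A *plain run* is obtained by setting $u_n=v_n$, which is the case $S=I$. After a translation we assume that $x^*=0$, and we write

$$f=-F(0),\qquad \pi_n=\|y_n\|^2-\|u_n\|^2,\qquad e_k=\max_{k\le n\le3k}\|x_n-x^*\|,\qquad \Sigma_k=\sum_{k<n\le2k}.$$

The letters $c,M$ denote positive constants that may change from line to line, and $X\lesssim Y$ means $X\le MY$. Unless stated otherwise, they depend only on $\alpha,\mu,\tau_1,\sigma,\lambda_\pm,K,\beta,L,\kappa,\|B\|,\|f\|$ and the exponent $\gamma$. Constants in $O(\cdot)$, and the meaning of "large $n$", may depend on the data and on the run.

The first lemma removes the inertia. It does not use Steps 2 and 3, so it can also be applied to individual coordinates.

**Lemma 3.1.** *Assume (C3), and let $F$ be $\beta$-strongly monotone and $L$-Lipschitz continuous on a Hilbert space. Let $x_n,y_n,u_n$ be any sequences satisfying Step 1 and the formula for $x_{n+1}$ in Step 4. Put $\Delta_n=x_n-x_{n-1}$ and $R_n=\|y_n-u_n\|+\|\Delta_n\|$. There are $\omega_n\in[1,\frac97]$ and $t_n\in[\frac13,\frac67]$ such that*

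$$X_n=x_n+t_n\theta_n\Delta_n,\qquad E_n=\|X_n\|^2+\tfrac18\|\Delta_n\|^2$$

*satisfy, for $n\ge n_1$,*

$$X_{n+1}=X_n-t_n(y_n-u_n)-\sigma\omega_nb_nFu_n,\tag{3.1}$$

$$E_{n+1}\le(1-2\sigma\beta b_n+Mb_n^2)E_n-t_n\pi_n-cR_n^2+Mb_n\langle f,y_n\rangle_++Mb_n^2\|f\|^2.\tag{3.2}$$

*Here $c,M$ depend only on $\sigma,\beta,L$, and $n_1$ depends only on these and on $n_0$.*

*Proof.* For $n\ge n_0$, let

$$\omega_n=1+\sum_{i\ge1}\prod_{l=n+1}^{n+i}(1-a_l)\theta_l,\qquad t_n=(1-a_n)\omega_n.$$

The stated ranges follow from $(1-a_l)\theta_l\le\frac29$, and $\omega_n=1+t_{n+1}\theta_{n+1}$. Hence $X_{n+1}=x_n+\omega_n\Delta_{n+1}$. Drop the index $n$ and put $r=y-u$ and $D=(1-a)(\theta\Delta-r)$. Then $\Delta_{n+1}=D-\sigma bFu$, which gives (3.1).

Let $U=X-tr$. Since $X=y-(1-t)\theta\Delta$ and $2\langle r,y\rangle=\|r\|^2+\pi$,

$$\|U\|^2=\|X\|^2-t\pi-t(1-t)\big(\|r\|^2-2\theta\langle r,\Delta\rangle\big)\le\|X\|^2-t\pi-\tfrac4{49}\|r\|^2+\tfrac1{12}\|\Delta\|^2.$$

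Here we used $\frac6{49}\le t(1-t)\le\frac14$. Also, $\frac18\|D\|^2\le\frac2{27}\|r\|^2+\frac2{81}\|\Delta\|^2$. As $\frac2{27}<\frac4{49}$ and $\frac1{12}+\frac2{81}<\frac18$, we get

$$\|U\|^2+\tfrac18\|D\|^2\le E_n-t\pi-2cR^2.$$

Put $Z=\|X\|+R+\|f\|$. The points $U,u,y$ lie within $R$ of $X$, while $\|D\|\le R$ and $\|Fu\|\lesssim Z$. Therefore

$$\langle Fu,U\rangle\ge\langle FX,X\rangle-MRZ\ge\beta\|X\|^2-\langle f,y\rangle-MRZ.$$

Expanding $E_{n+1}=\|U-\sigma\omega bFu\|^2+\frac18\|D-\sigma bFu\|^2$ yields

$$E_{n+1}\le E_n-t\pi-2cR^2-2\sigma\beta b\|X\|^2+Mb\langle f,y\rangle_++MbRZ+Mb^2Z^2.$$

Now use $E_n-R^2\le\|X\|^2\le E_n$ and Young's inequality for $bRZ$. Since $b_n\to0$, (3.2) follows. □

We shall repeatedly use the elementary estimates

$$\|x_n\|+\|y_n\|\lesssim\sqrt{E_n}\lesssim\min\{\|x_n\|+\|x_{n-1}\|,\ \|y_n\|+R_n\}.$$

The next lemma is a quantitative form of the estimates in [1, Section 3].

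**Lemma 3.2.** *Under Assumption 3.1, put $m_n=d_n/\tau_n$, $h_n=\alpha\eta_n\tau_n$ and $\Lambda=4\tau_1/(1-\mu)$. Then $m_n\in(A+N_C)w_n$, $\langle m_n,w_n\rangle\ge0$ and $v_n=y_n-h_nm_n$. For large $n$, we have $c\le h_n\le\Lambda$, $\|y_n-w_n\|\lesssim\|m_n\|$, and*

$$\langle m_n,w_n\rangle+\|m_n\|^2+\|(I-S)Bv_n\|^2\lesssim\pi_n.\tag{3.3}$$

*In particular, $\|u_n\|+\|w_n\|+\|m_n\|\lesssim\|y_n\|$.*

*Proof.* The inclusion follows from $y_n-\tau_nAy_n-w_n\in N_C(w_n)$. Pseudomonotonicity and $0\in VI(C,A)$ then give $\langle m_n,w_n\rangle\ge0$.

The sequence $\tau_n$ is nonincreasing and bounded below by $\min\{\tau_1,\mu/K\}$, so $\tau_n/\tau_{n+1}\to1$. With $\mu'=(1+\mu)/2$, it follows that $\tau_n\|Ay_n-Aw_n\|\le\mu'\|y_n-w_n\|$ for large $n$. Thus

$$(1-\mu')\|y_n-w_n\|\le\|d_n\|\le2\|y_n-w_n\|,\qquad \frac{1-\mu'}4\le\eta_n\le\frac1{1-\mu'}.$$

Finally, (3.3) follows from

$$\|v_n\|^2=\|y_n\|^2-\alpha(2-\alpha)\eta_n^2\|d_n\|^2-2h_n\langle m_n,w_n\rangle,$$

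$$\|u_n\|^2\le\|v_n\|^2-\lambda_n\big(2/\kappa-\lambda_n\|B\|^2\big)\|(I-S)Bv_n\|^2.\qquad\square$$

**Lemma 3.3.** *Under Assumption 3.1, every run is bounded. For large $n$ and $k$, there are $\Omega_k\in[c,M]$ such that*

$$E_{n+1}\le(1-2\sigma\beta b_n)E_n-c(\pi_n+R_n^2)+Mb_n\langle f,w_n\rangle_++Mb_n^2(1+E_n),\tag{3.4}$$

$$\Sigma_k\,\pi_n\lesssim e_k^2+k^{-1}+k^{-1}\Sigma_k\langle f,w_n\rangle_+,\tag{3.5}$$

$$\big\|\Sigma_k\,t_n(y_n-u_n)-\Omega_kf\big\|\lesssim e_k.\tag{3.6}$$

*Proof.* Since $\|y_n-w_n\|\lesssim\sqrt{\pi_n}$, Young's inequality turns (3.2) into (3.4). As $\langle f,w_n\rangle\lesssim\sqrt{E_n}$, we obtain $E_{n+1}\le(1-\sigma\beta b_n)E_n+Mb_n$ for large $n$, which gives boundedness. Summing (3.4) gives (3.5). Summing (3.1) and using $\|Fu_n+f\|\le L\|u_n\|$ gives (3.6), with $\Omega_k=\sigma\Sigma_k\,\omega_nb_n$. □

By (3.6), $\|f\|\lesssim ke_k$. Thus no run has error $o(1/n)$ unless $Fx^*=0$, which is why we consider only $\gamma\le1$.

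The next lemma uses one plain run to obtain an inequality valid on the whole graph of $A+N_C$. In this lemma and in Theorem 3.1, constants may depend on the runs.

**Lemma 3.4.** *Under Assumption 3.1, let $A$ be monotone, and suppose that some plain run satisfies $\|x_n\|=O(n^{-\gamma})$, where $0<\gamma\le1$. Then, for all large $k$ and all $w\in C$, $m\in(A+N_C)w$,*

$$\langle f,w\rangle\lesssim k^{-\gamma}(1+\|w\|)+k^{1-\gamma}\|m\|+k\langle m,w\rangle.\tag{3.7}$$

*If $C=H_1$ and $A$ is affine, then*

$$\langle f,w\rangle\lesssim k^{-\gamma}\|w\|+k^{1-\gamma}\big(\|m\|+\langle m,w\rangle^{1/2}\big).\tag{3.8}$$

*Proof.* For the plain run, (3.5), (3.6) and Lemma 3.2 give

$$\Sigma_k\,t_nh_nm_n=\Omega_kf+O(k^{-\gamma}),\qquad \Sigma_k\langle m_n,w_n\rangle=O(k^{-\gamma}),\qquad\|w_n\|=O(n^{-\gamma}).$$

By monotonicity of $A+N_C$, we have $\langle m,w\rangle\ge0$ and

$$\langle m_n,w\rangle\le\langle m_n,w_n\rangle+\langle m,w\rangle-\langle m,w_n\rangle.$$

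Multiplying by $t_nh_n$ and summing proves (3.7).

In the affine case $A$ is linear, since $A0=0$. The vector $g=\Sigma_k\,t_nh_nw_n$ satisfies $\|g\|=O(k^{1-\gamma})$ and $Ag=\Omega_kf+O(k^{-\gamma})$. The Cauchy–Schwarz inequality for the positive semidefinite operator $A+A^*$ gives

$$\langle Ag,w\rangle\le-\langle g,m\rangle+2\sqrt K\,\|g\|\,\langle m,w\rangle^{1/2}.$$

This proves (3.8). □

**Theorem 3.1.** *Under Assumption 3.1, let $A$ be monotone. Suppose that some plain run satisfies $\|x_n-x^*\|=O(n^{-\gamma})$, where $0<\gamma\le1$.*

(i) *If $\sigma\beta>\gamma/(4-2\gamma)$, then every split run satisfies $\|x_n-x^*\|=O(n^{-\gamma/(4-2\gamma)})$.*

(ii) *If $C=H_1$, $A$ is affine and $\sigma\beta>\gamma/2$, then every split run satisfies $\|x_n-x^*\|=O(n^{-\gamma/2})$.*

*Proof.* (i) Apply (3.7) to the pair $(w_n,m_n)$ of the split run, with $k=\lfloor\delta n^{1/(2-\gamma)}\rfloor\le\delta n$. By boundedness and (3.3),

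$$b_n\langle f,w_n\rangle_+\lesssim n^{-1}k^{-\gamma}+n^{-1}k^{1-\gamma}\sqrt{\pi_n}+\delta\pi_n.$$

Fix $\delta>0$ small. After Young's inequality, the terms involving $\pi_n$ are absorbed by $-c\pi_n$ in (3.4). Both $n^{-1}k^{-\gamma}$ and $n^{-2}k^{2-2\gamma}$ are $O(n^{-1-\gamma/(2-\gamma)})$. Hence

$$E_{n+1}\le(1-2\sigma\beta b_n)E_n+O(n^{-1-\gamma/(2-\gamma)}),$$

and Lemma 2.1 gives $E_n=O(n^{-\gamma/(2-\gamma)})$.

(ii) Use (3.8) with $k=\lfloor\sqrt n\rfloor$. For each $\delta>0$, Young's inequality and (3.4) give

$$E_{n+1}\le(1-(2\sigma\beta-\delta)b_n)E_n+O(n^{-1-\gamma}).$$

Take $\delta<2\sigma\beta-\gamma$ and apply Lemma 2.1. □

## 4. EXAMPLES AND LOWER BOUNDS

Throughout this section,

$$C=H_1,\qquad Fx=x-f,\qquad\sigma=1,\qquad S=0,\qquad\|B\|=1.$$

The split constraint is therefore $Bx=0$, and $m_n=Aw_n$. We fix any admissible $\alpha,\mu,\tau_1,\lambda_\pm$. The operators constructed below may depend on these numbers, but not on the starting points or on the sequences $a_n,\theta_n,\lambda_n$. Each operator is sequentially weakly continuous, so the data satisfy hypotheses (A1)–(A5) of [1].

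**Lemma 4.1.** *Consider a run under Assumption 3.1 in the above setting.*

(i) *Let $\ell$ be a linear functional with $\ell(f)=0$. Suppose that $|\ell(u_n)|\le|\ell(y_n)|+\delta_n$ for large $n$, where $\delta_n\ge0$ and $\sum n\delta_n<\infty$. Then $\ell(x_n)=O(1/n)$. If $\delta_n=0$, then also $\Sigma_k\big(\ell(y_n)^2-\ell(u_n)^2\big)=O(k^{-2})$.*

(ii) *If $p\ge1$ and $\|y_n\|^{p+1}=O(\pi_n+n^{-2})$, then $\|x_n\|=O(n^{-1/p})$.*

*Proof.* (i) Apply Lemma 3.1 to the real sequences $\ell(x_n),\ell(y_n),\ell(u_n)$, with $F$ the identity. For these sequences, $-\pi_n\lesssim\delta_n\sqrt{E_n}+\delta_n^2$, and so

$$\sqrt{E_{n+1}}\le(1-b_n+Mb_n^2)\sqrt{E_n}+M\delta_n.$$

Multiplying by $n+1$ shows that $n\sqrt{E_n}$ is bounded. Summing (3.2) gives the last assertion.

(ii) Here constants may depend on the run. By boundedness, $E_n^{(p+1)/2}\lesssim\pi_n+R_n^2+n^{-2}$. Thus (3.4), with Young's inequality applied to $b_n\sqrt{E_n}$, gives

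$$E_{n+1}\le E_n-cE_n^{(p+1)/2}+Mn^{-(p+1)/p}.$$

Since $E_n^{(p+1)/2}\ge n^{-(p-1)/p}E_n-n^{-(p+1)/p}$, Lemma 2.1 yields $E_n=O(n^{-2/p})$. □

### Monotone operators

**Theorem 4.1.** *For every $\gamma\in(0,1]$, there are an inverse strongly monotone $A:\mathbb R^3\to\mathbb R^3$, a vector $f$, and a redundant equation $Bx=0$ with $B:\mathbb R^3\to\mathbb R$, such that under (C3):*

(i) *every plain run satisfies $\|x_n-x^*\|=O(n^{-\gamma})$;*

(ii) *every split run satisfies $\liminf_{k\to\infty}k^{\gamma/(4-2\gamma)}e_k>0$.*

*Proof.* **Construction.** Let $p=1/\gamma$. Denote the coordinate functionals by $\xi,q,s$, and put $j=\xi-q$, $f=(1,1,0)$ and $Bx=q(x)$. On $P=[0,\infty)^3$, define

$$I_i=\int_0^\infty\zeta^i\,(j-\zeta s-\zeta^2)_+^{2p-3/2}\,d\zeta\qquad(i=0,1),$$

$$G=\nu\big(pq\xi^{p-1},\ (p+1)q^p-\xi^p,\ 0\big)+(I_0,-I_0,-I_1).$$

Here $\xi^0=1$, and $\nu\in(0,1]$ will be fixed at the end of the proof.

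The first summand of $G$ is monotone, since it equals $\nu(\partial_\xi\mathcal L,-\partial_q\mathcal L,0)$ for the convex-concave function $\mathcal L=q\xi^p-q^{p+1}$. The second is an integral of gradients of convex functions. Hence $G$ is continuous and monotone. Let $T,J,A$ be as in Lemma 2.2, with $\Lambda$ from Lemma 3.2. The Lipschitz constant $1/\Lambda$ does not depend on $\nu$.

Informally, the first summand resists the drift towards $f$ as long as $q$ is comparable to $\xi$. Enforcing $q=0$ shifts this load onto the second summand, which also pushes the iterates sideways in the coordinate $s$.

The integrands vanish for $\zeta>\sqrt{j_+}$. If $j\ge s^2$, then $j-\zeta s-\zeta^2\ge j/2$ for $\zeta\le\sqrt j/4$. Consequently, on $P$,

$$I_0\le j_+^{2p-1},\qquad I_1\le j_+^{2p-1/2}\lesssim I_1+s^{4p-1}.\tag{4.1}$$

Let $z\in P$ and $m\in Tz$. The coordinates of $m-Gz$ are nonpositive, and they vanish where those of $z$ are positive. Thus

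$$\langle m,z\rangle=\nu\big((p-1)q\xi^p+(p+1)q^{p+1}\big)+\int_0^\infty(j-\zeta s)(j-\zeta s-\zeta^2)_+^{2p-3/2}d\zeta\ \ge\ \nu q^{p+1},\tag{4.2}$$

where the coordinates are those of $z$. The inner product is positive unless $\xi=q=0$. It follows that $VI(C,A)=\{(0,0,s):s\ge0\}$. Hence $x^*=0$ and the equation $q=0$ is redundant.

We also have

$$j(m)\,j(z)\ge\nu\,j(z)_+^{p+1}.\tag{4.3}$$

Indeed, if $j(z)>0$, then $\xi>q\ge0$ and $j(m)\ge j(Gz)\ge\nu(\xi^p-q^p)\ge\nu j(z)^p$. If $j(z)<0$, then $q>\xi\ge0$, $I_0=0$ and $j(m)\le j(Gz)\le0$.

For any run, put $z_n=Jw_n$. Then $m_n\in Tz_n$, $w_n=z_n+\Lambda m_n$ and $\|z_n\|\le\|w_n\|$.

**Plain runs.** By (4.3) and the identity $x=Jx+\Lambda Ax$, both $j(Jx)$ and $\Lambda j(Ax)$ lie between $0$ and $j(x)$. For large $n$ we have $\tau_n,h_n\le\Lambda$. Therefore $j(w_n)$, $j(z_n)$ and $h_nj(m_n)$ all lie between $0$ and $j(y_n)$, and

$$j(y_n)^2-j(u_n)^2\ge h_nj(m_n)j(y_n)\ge h_n\nu\,j(z_n)_+^{p+1}.$$

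Lemma 4.1(i) gives $j(x_n)=O(1/n)$ and $\Sigma_k\,j(z_n)_+^{p+1}=O(k^{-2})$. Since $2p-\frac12\ge\frac34(p+1)$, boundedness, (4.1) and Hölder's inequality give

$$\Sigma_k\,I_1(z_n)=O(k^{1/4}k^{-3/2})=O(k^{-5/4}).$$

Summing over dyadic blocks, we obtain $\sum nI_1(z_n)<\infty$.

Next, $s(Ax)\le0$ for every $x$, so $s(w_n)\ge s(y_n)$. If $s(z_n)>0$, then $s(m_n)=-I_1(z_n)$. If $s(z_n)=0$, then $s(y_n)\le s(w_n)=\Lambda s(m_n)\le0$, and hence $s(y_n)\le s(u_n)\le0$. In both cases,

$$|s(u_n)|\le|s(y_n)|+\Lambda I_1(z_n).$$

Lemma 4.1(i) now gives $s(x_n)=O(1/n)$. Therefore $\|y_n\|=O(q(z_n)+\|m_n\|+1/n)$. By (4.2), $\langle m_n,w_n\rangle\ge\nu q(z_n)^{p+1}$. Assertion (i) follows from (3.3) and Lemma 4.1(ii).

**Split runs.** Let $\rho=k^{-1/(2p-1)}$. Then

$$k\rho^{2p-1}=1,\qquad k^{-1}\le\rho,\qquad\sqrt\rho=k^{-\gamma/(4-2\gamma)}.$$

Suppose that $e_k\le\varepsilon\sqrt\rho$ for a large $k$, where $0<\varepsilon\le1$. In the rest of the proof, $\xi,q,s,j,I_0,I_1$ are evaluated at $z_n$. All constants are independent of $\nu$, $\varepsilon$ and the run.

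The split step changes only the second coordinate. The first and third coordinates of (3.6) thus give

$$1\lesssim\Sigma_k\big(\nu q\xi^{p-1}+I_0\big),\qquad\Sigma_k\,I_1\lesssim\varepsilon\sqrt\rho.\tag{4.4}$$

Since $s\lesssim\varepsilon\sqrt\rho$ and $\sqrt\rho=k\rho^{2p-1/2}$, (4.1) implies $\Sigma_k\,j_+^{2p-1/2}\lesssim\varepsilon k\rho^{2p-1/2}$. By Jensen's inequality,

$$\Sigma_k\,j_+^a\lesssim\varepsilon^{a/(2p-1/2)}k\rho^a\qquad(0\le a\le2p-\tfrac12).\tag{4.5}$$

Taking $a=2p-1$ gives $\Sigma_k\,I_0\lesssim\varepsilon^{2/3}$.

By Lemma 3.2, $q\le|Bv_n|+\|v_n-z_n\|\lesssim\sqrt{\pi_n}$. As $\langle f,z_n\rangle=j+2q$, we get $\langle f,w_n\rangle\le j_++M\sqrt{\pi_n}$. Hence (3.5) and (4.5) give

$$\Sigma_k\,\pi_n\lesssim\rho+\big(k^{-1}\Sigma_k\,\pi_n\big)^{1/2},$$

and therefore $\Sigma_k\,q^2\lesssim\Sigma_k\,\pi_n\lesssim\rho$.

For large $k$ we have $q\le1$, so $q^p\le q\rho^{p-1}+q^2/\rho$. Together with $\xi\le j_++q$, this yields

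$$q\xi^{p-1}\lesssim q^2/\rho+\rho\,(j_++\rho)^{2p-2}.$$

By (4.5), $\Sigma_k\,q\xi^{p-1}\lesssim1+k\rho^{2p-1}=2$. The first inequality in (4.4) now reads $1\le M(\nu+\varepsilon^{2/3})$. Fix $\nu$ and $\varepsilon$ so small that this is false. Then $e_k>\varepsilon k^{-\gamma/(4-2\gamma)}$ for all large $k$. □

### Affine operators

**Theorem 4.2.** *For every $\gamma\in(0,1)$, there are a bounded monotone linear operator $A$ on $\ell_2$, a vector $f$, and a redundant constraint $Bx=0$, such that under (C3) every plain run has error $O(n^{-\gamma})$, while every split run satisfies $\liminf_{k\to\infty}k^{\gamma/2}e_k>0$.*

*Proof.* Regard $\ell_2$ as an orthogonal sum of planes with coordinates $(\xi_i,q_i)$, $i\ge i_0$, where $i_0$ is large. With $l_i=2^{-i}$, define

$$(Ax)_i=l_iN(\xi_i,q_i),\qquad N(\xi,q)=(q,\,2q-\xi),\qquad f_i=(l_i^\gamma,l_i^\gamma),\qquad Bx=(q_i)_i.$$

The operator $A$ is monotone and injective. Thus $VI(C,A)=\{0\}$ and the constraint is redundant.

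Consider a plain run in one plane, and write $l=l_i$. Give this plane the Hilbert norm $|(\xi,q)|_*^2=(\xi-q)^2+q^2$, for which $\langle Nx,x\rangle_*\ge\frac12|x|_*^2$. In this plane,

$$u_n=y_n-h_nlNy_n+h_n\tau_nl^2N^2y_n.$$

If $i_0$ is large enough, then $|u_n|_*^2\le(1-cl)|y_n|_*^2$ for large $n$. Put $W_n=l^{2\gamma}b_n^2/(l+b_n)^2$. For each $\delta>0$, Lemma 3.1 in this plane and Young's inequality give

$$E_{n+1}\le\big(1-(2-\delta)b_n-cl\big)E_n+M_\delta(l+b_n)W_n\qquad(n\ge n_2).$$

Here $c,M_\delta,n_2$ do not depend on $i$, and $c$ does not depend on $\delta$. For small $\delta$,

$$W_{n+1}\ge\Big(1-\frac{2lb_n}{l+b_n}\Big)W_n,\qquad (2-\delta)b_n+cl-\frac{2lb_n}{l+b_n}\gtrsim l+b_n.$$

Thus a fixed large multiple of $W_n$ satisfies the reverse recursion. It follows that $E_n=O(W_n+n^{\delta-2}E_{n_2})$, uniformly in $i$. Take $\delta\le2-2\gamma$ and sum over the planes. Since $\sum_il_i^{2\gamma}\min\{1,(nl_i)^{-2}\}=O(n^{-2\gamma})$, we obtain $\|x_n\|=O(n^{-\gamma})$.

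Now consider a split run, and allow constants to depend on it. Theorem 3.1(ii) gives $e_k\lesssim k^{-\gamma/2}$. Inserting (3.8), with $\lfloor\sqrt k\rfloor$ in place of $k$, into (3.5) gives

$$\Sigma_k\,\pi_n\lesssim k^{-\gamma}+k^{-\gamma/2}(\Sigma_k\,\pi_n)^{1/2}.$$

Hence $\Sigma_k\,\pi_n\lesssim k^{-\gamma}$. Since $|q_i(w_n)|\lesssim\sqrt{\pi_n}$, the $\xi_i$-coordinate of (3.6) yields

$$l_i^\gamma\lesssim e_k+l_i\,\Sigma_k\sqrt{\pi_n}\lesssim e_k+l_ik^{(1-\gamma)/2}.$$

Choose $i$ with $\varepsilon/2<l_i\sqrt k\le\varepsilon$. Then $\varepsilon^\gamma\lesssim k^{\gamma/2}e_k+\varepsilon$. As $\gamma<1$, a small fixed $\varepsilon$ proves the claim. □

### Pseudomonotone operators

**Theorem 4.3.** *For every sequence of positive numbers $\varepsilon_k\to0$, there are a Lipschitz continuous pseudomonotone $A:\mathbb R^2\to\mathbb R^2$, a vector $f$, and a redundant equation $Bx=0$ with $B:\mathbb R^2\to\mathbb R$, such that under (C3) every plain run has error $O(1/n)$, while every split run satisfies $e_k>\varepsilon_k$ for all large $k$.*

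*Proof.* For $r\ge0$, let

$$\chi(r)=\inf_{k\ge1}\big\{k^{-2}+(r-\sqrt{\varepsilon_k})_+\big\}.$$

This function is nondecreasing and $1$-Lipschitz continuous. It vanishes exactly at $0$, and $\chi(\sqrt{\varepsilon_k})\le k^{-2}$. For $x=(\xi,q)$, define

$$Ax=\nu\big(|q|+\chi(\|x\|)\big)\frac{x}{\|x\|},\qquad A0=0,\qquad f=(1,1),\qquad Bx=q,$$

where $0<\nu\le1/(6\Lambda)$. The function $|q|+\chi(\|x\|)$ is $2$-Lipschitz continuous and vanishes at $0$, so $A$ has Lipschitz constant at most $6\nu\le1/\Lambda$. Since $Ax$ is a positive multiple of $x$ for $x\ne0$, the operator $A$ is pseudomonotone and $VI(C,A)=\{0\}$. For large $n$, both $w_n$ and $v_n$ lie on the segment $[0,y_n]$.

In a plain run, Lemma 4.1(i) gives $(\xi-q)(x_n)=O(1/n)$. Also, $\langle m_n,w_n\rangle\ge\nu q(w_n)^2$. Hence $\|y_n\|^2=O(\pi_n+n^{-2})$, and Lemma 4.1(ii) gives $\|x_n\|=O(1/n)$.

In a split run, $|q(u_n)|\le|1-\lambda_n|\,|q(y_n)|\le(1-c)|q(y_n)|$. Lemma 3.1, applied to the second coordinate, gives $E_{n+1}\le(1-c)E_n+Mb_n^2$. Thus $|q(y_n)|\le M/n$ for large $n$, with $M$ independent of $\nu$ and of the run.

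Suppose that $e_k\le\varepsilon_k$ for a large $k$. For $k<n\le2k$, we then have $\|w_n\|\le2\varepsilon_k\le\sqrt{\varepsilon_k}$, and so

$$\|m_n\|\le\nu\big(M/k+k^{-2}\big).$$

The first coordinate of (3.6) gives $1\le M(\nu+\varepsilon_k)$. If $\nu$ is fixed small enough, this fails for all large $k$. □

## 5. CONCLUSION

For the parameters in (C3), we found how much of the convergence rate of the method in [1] survives the addition of a redundant split constraint. If $\sigma\beta$ is large enough, an exponent $\gamma$ becomes $\gamma/(4-2\gamma)$ for monotone operators and $\gamma/2$ for affine monotone equations. The first value is sharp for $0<\gamma\le1$, and the second for $0<\gamma<1$. For the pseudomonotone operators considered in [1], no rate can be guaranteed, even in the plane and even when the method without the split step has error $O(1/n)$ from all starting points.
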